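\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Rd}{\mathbb{R}^{d}}
\newcommand{\Rdd}{\mathbb{R}^{2d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\supn}[1]{\|#1\|_{\infty}}

\title{Cores for Piecewise-Deterministic Markov Processes:\\ a Short Proof by Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
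\maketitle

\begin{abstract}
We give a short proof of Holderrieth's theorem that the smooth, compactly supported functions are a core for a class of Piecewise-deterministic Markov processes (PDMPs) used in Markov chain Monte Carlo. The proof rests on one pointwise estimate for an explicit test function. It treats bounded intensities and isometric jumps together, yields the Feller property at the same time, and never differentiates the semigroup. The jump maps need only be continuous. We apply the result to Randomized Hamiltonian Monte Carlo, the Zig-Zag process and the Bouncy Particle Sampler.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) methods explore a probability distribution by running a Markov process that preserves it. The Bouncy Particle Sampler \cite{BPS}, the Zig-Zag process \cite{ZZ} and Randomized Hamiltonian Monte Carlo \cite{RHMC} do this with a Piecewise-deterministic Markov process (PDMP) \cite{Davis}, which solves an ordinary differential equation between random jumps. See \cite{Survey} for a recent survey.

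The generator of a PDMP is easy to compute on $C_c^\infty(\Rd)$. To turn such a computation into a statement about the process, one wants this space to be a core. Holderrieth's theorem \cite{H} states that it is one for a Lipschitz $C^1$ vector field and $1$-Lipschitz $C^1$ jump maps, provided that the intensity is bounded and distant points jump to distant points, or that jumps preserve the norm.

The existing proofs go through derivatives of a semigroup. The argument in \cite{H} bounds Jacobians along trajectories, treats the Feller property separately, differentiates $P_tf$, and then passes through three successively smaller cores. Durmus, Guillin and Monmarch\'e \cite{DGM} show that $C_c^1$ is a core for PDMPs that can be approximated by others whose semigroups preserve smoothness and compact support. Mijatovi\'c and Niraj \cite{MN} also use approximating semigroups, for a tempered sampler. The obstacle is that $P_tf$ itself need not be differentiable, even under the hypotheses of \cite{H}. This leaves a gap in the proof given there when the intensity is not constant (Remark~\ref{rem:gap}).

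The goal of this work is a direct proof of the full theorem. We show that no nonzero signed measure $\mu$ annihilates $(I-\cA)C_c^\infty(\Rd)$, where $\cA$ is the formal generator. Testing $\mu$ against a function built from the deterministic flow gives an inequality for $|\mu|$, and cutoff functions then force $\mu=0$. No Jacobian estimate, approximating process or intermediate core is needed. Besides basic facts on ODEs and Laplace transforms, we quote only the Hahn--Banach, Riesz representation and Hille--Yosida theorems.

The ingredients have classical origins. Passing from a solution of an adjoint equation to its absolute value is Kato's method for Schr\"odinger operators \cite{Kato}. Adjoint equations are used to prove uniqueness for diffusion operators in \cite{Eberle} and for vector fields in \cite{LW}. Comparing the intensity with a larger constant is the idea behind thinning \cite{LS}, and the radial cutoffs are those of \cite{H}. The case of a bounded intensity can also be handled by the standard theory of bounded perturbations. Our contribution is the estimate in Section~\ref{sec:kato}, whose constant has to dominate the intensity only locally and cancels from the final inequality.

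Section~\ref{sec:def} sets up the process and the assumptions. Section~\ref{sec:kato} proves the inequality, Section~\ref{sec:res} derives Dynkin's formula, and Section~\ref{sec:main} combines the two into the main theorem. Sections~\ref{sec:ex} and~\ref{sec:app} contain examples and consequences.

\section{Piecewise-deterministic Markov processes}
\label{sec:def}

A PDMP on $\Rd$ is specified by a vector field $g$, a continuous intensity $\lambda:\Rd\to[0,\infty)$ and a Markov kernel $Q$. We write $Qf(z)=\int f(y)\,Q(z,dy)$, and $C_0(\Rd)$ for the continuous functions vanishing at infinity, with the supremum norm.

\begin{assumption}[Flow]
\label{ass:flow}
The field $g$ belongs to $C^1(\Rd,\Rd)$ and is Lipschitz with constant $L$.
\end{assumption}

The flow $\varphi_t$ of $\dot x=g(x)$ then exists for all times, $(t,z)\mapsto\varphi_t(z)$ is $C^1$, and $\varphi_t\circ\varphi_s=\varphi_{t+s}$.

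\begin{definition}[PDMP]
Start from $T_0=0$ and $Z_0=z$. Given the path up to $T_n<\infty$, with $Z_{T_n}=y$, draw $\tau\in(0,\infty]$ with
\[
\mathbb{P}(\tau>t)=\exp\Big(-\int_0^t\lambda(\varphi_s(y))\,ds\Big).
\]
Put $T_{n+1}=T_n+\tau$ and $Z_{T_n+t}=\varphi_t(y)$ for $0\le t<\tau$. If $\tau<\infty$, draw $Z_{T_{n+1}}$ from $Q(\varphi_\tau(y),\cdot)$. Otherwise all later jump times are infinite.
\end{definition}

This gives a right-continuous process up to time $T_\infty=\lim_n T_n$. We will show that $T_\infty=\infty$ almost surely, and write $P_tf(z)=\E_z[f(Z_t)]$. The derivative along the flow and the formal generator are
\[
\cG f=\langle g,\nabla f\rangle,\qquad \cA f=\cG f+\lambda(Qf-f).
\]
Fix a radial $\eta_1\in C_c^\infty(\Rd)$ with values in $[0,1]$, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Put $\eta_k(z)=\eta_1(z/k)$ for $k\geq1$. We need two properties of the jumps.

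\begin{assumption}[Jumps]
\label{ass:jumps}
\leavevmode
\begin{enumerate}
\item[(a)] $\lambda Qf\in C_0(\Rd)$ for every $f\in C_c(\Rd)$.
\item[(b)] $\sup_k\supn{\lambda(Q\eta_k-\eta_k)}<\infty$.
\end{enumerate}
\end{assumption}

In \cite{H}, a jump consists in applying a random map $R^\xi$, so that $Qf(z)=\E[f(R^\xi(z))]$.

\begin{lemma}
\label{lem:maps}
Let $Qf(z)=\E[f(R^\xi(z))]$, where every $R^\xi:\Rd\to\Rd$ is continuous. Then Assumption~\ref{ass:jumps} holds in each of the following cases:
\begin{enumerate}
\item[(1)] $\lambda$ is bounded and, for every $\xi$, $\|R^\xi(z)\|\to\infty$ as $\|z\|\to\infty$;
\item[(2)] $\|R^\xi(z)\|=\|z\|$ for all $\xi$ and $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f\in C_c(\Rd)$. By dominated convergence, $Qf$ is continuous, and in case (1) it vanishes at infinity. Since $\lambda$ is bounded in that case, (a) and (b) follow. In case (2), $Qf$ vanishes outside any centred ball containing the support of $f$, and $Q\eta_k=\eta_k$.
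\end{proof}

The hypotheses of \cite{H} are Assumption~\ref{ass:flow} and one of (1), (2), together with requirements that we will not use: that each $R^\xi$ is $C^1$ and $1$-Lipschitz, and that trajectories escape to infinity with their starting point.

Assumptions~\ref{ass:flow} and~\ref{ass:jumps} are in force until the end of Section~\ref{sec:main}. By (a), $\cA$ maps $C_c^1(\Rd)$ into $C_0(\Rd)$. Moreover,
\begin{equation}
\label{eq:cutoff}
e_k:=|\cG\eta_k|+\lambda|Q\eta_k-\eta_k|\to0\ \text{ pointwise},\qquad \sup_k\supn{e_k}<\infty.
\end{equation}
Indeed, $|\cG\eta_k(z)|$ vanishes unless $k\le\|z\|\le2k$, where it is at most $(\|g(0)\|+2Lk)\supn{\nabla\eta_1}/k$. The second summand is uniformly bounded by (b), and both $\eta_k$ and $Q\eta_k$ tend to $1$ pointwise.

\section{A Kato-type inequality}
\label{sec:kato}

This section contains the main step. We write $|\mu|$ for the total variation measure of $\mu$.

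\begin{proposition}[Kato-type inequality for PDMPs]
\label{prop:kato}
Let $\mu$ be a finite signed Borel measure on $\Rd$ such that
\begin{equation}
\label{eq:ann}
\int(f-\cA f)\,d\mu=0
\end{equation}
for all $f\in C_c^\infty(\Rd)$. Then every nonnegative $\eta\in C_c^\infty(\Rd)$ satisfies
\begin{equation}
\label{eq:kato}
\int\eta\,d|\mu|\le\int\big(|\cG\eta|+\lambda(Q\eta-\eta)\big)\,d|\mu|.
\end{equation}
\end{proposition}

\begin{proof}
First, \eqref{eq:ann} extends to $f\in C_c^1(\Rd)$. Mollification gives smooth $f_n$, supported in one ball $B(0,k)$, with $f_n\to f$ and $\nabla f_n\to\nabla f$ uniformly. Since $g$ and $\lambda$ are bounded on this ball and $|\lambda Q(f_n-f)|\le\supn{f_n-f}\supn{\lambda Q\eta_k}$, also $\cA f_n\to\cA f$ uniformly.

Choose a constant $m\geq1$ with $m\ge1+\lambda$ on the support of $\eta$, and put $c=(1-e^{-m})/m$. For $h\in C_c^\infty(\Rd)$ with $|h|\le1$, define
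\[
u=\int_0^1e^{-mt}\,h\circ\varphi_t\,dt .
\]
Then $u\in C^1(\Rd)$ and $|u|\le c$. The flow property gives $\cG(h\circ\varphi_t)=\partial_t(h\circ\varphi_t)$, so integration by parts in $t$ yields
\[
h=e^{-m}\,h\circ\varphi_1+mu-\cG u .
\]
Our test function is $f=\eta u\in C_c^1(\Rd)$. By the product rule,
\[
\eta h-(f-\cA f)=e^{-m}\eta\,(h\circ\varphi_1)+(m-1-\lambda)\eta u+u\,\cG\eta+\lambda Q(\eta u).
\]
As $(m-1-\lambda)\eta\ge0$ and $e^{-m}+cm=1$, we get the pointwise bound
\begin{align*}
|\eta h-(f-\cA f)|
&\le e^{-m}\eta+c\big((m-1-\lambda)\eta+|\cG\eta|+\lambda Q\eta\big)\\
&=(1-c)\eta+c\big(|\cG\eta|+\lambda(Q\eta-\eta)\big).
\end{align*}
By \eqref{eq:ann}, therefore,
\[
\int\eta h\,d\mu\le(1-c)\int\eta\,d|\mu|+c\int\big(|\cG\eta|+\lambda(Q\eta-\eta)\big)\,d|\mu|.
\]
The admissible $h$ are dense in the unit ball of $C_0(\Rd)$, so the supremum of the left side over $h$ is $\int\eta\,d|\mu|$. Subtracting $(1-c)\int\eta\,d|\mu|$ and dividing by $c$ gives \eqref{eq:kato}.
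\end{proof}

\begin{corollary}
\label{cor:dense}
The space $(I-\cA)C_c^\infty(\Rd)$ is dense in $C_0(\Rd)$.
\end{corollary}

\begin{proof}
By the Hahn--Banach and Riesz representation theorems, it suffices to show that \eqref{eq:ann} forces $\mu=0$. Proposition~\ref{prop:kato} gives $\int\eta_k\,d|\mu|\le\int e_k\,d|\mu|$. By dominated convergence and \eqref{eq:cutoff}, the left side tends to $|\mu|(\Rd)$ and the right side to $0$.
\end{proof}

\section{PDMPs and Dynkin's formula}
\label{sec:res}

The link between $\cA$ and the process is the resolvent form of Dynkin's formula. It is standard (compare \cite[Theorem 26.14]{Davis}). We include a proof, which also rules out explosion.

\begin{lemma}[Dynkin]
\label{lem:dynkin}
For every starting point $z$, we have $T_\infty=\infty$ almost surely. For all $\gamma>0$ and $f\in C_c^\infty(\Rd)$,
\begin{equation}
\label{eq:dynkin}
f(z)=\int_0^\infty e^{-\gamma t}P_t(\gamma f-\cA f)(z)\,dt .
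\end{equation}
\end{lemma}

\begin{proof}
For bounded measurable $h$, put
\[
I_n(h)=\E_z\int_{T_n}^{T_{n+1}}e^{-\gamma t}h(Z_t)\,dt,\qquad a_n=\E_z\big[e^{-\gamma T_n}f(Z_{T_n})\big],
\]
with no contribution from the event $\{T_n=\infty\}$. We claim that
\begin{equation}
\label{eq:step}
a_{n+1}=I_n(\lambda Qf),\qquad a_n=I_n(\gamma f-\cA f+\lambda Qf).
\end{equation}
The construction starts afresh at $T_n$, so it suffices to check $n=0$ for every starting point. With $w(t)=\exp(-\gamma t-\int_0^t\lambda(\varphi_s(z))\,ds)$, we have $I_0(h)=\int_0^\infty w(t)h(\varphi_t(z))\,dt$. The first identity holds because $T_1$ has density $\lambda(\varphi_t(z))e^{\gamma t}w(t)$ on $(0,\infty)$. The second follows by integrating
\[
-\frac{d}{dt}\big[w(t)f(\varphi_t(z))\big]=w(t)\,(\gamma f-\cA f+\lambda Qf)(\varphi_t(z)).
\]

Since $\sum_n|I_n(h)|\le\supn{h}/\gamma$ and $\lambda Qf$ is bounded, \eqref{eq:step} shows that $a_n\to0$. It also gives $a_n-a_{n+1}=I_n(\gamma f-\cA f)$. Summing over $n$,
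\[
f(z)=\E_z\int_0^{T_\infty}e^{-\gamma t}(\gamma f-\cA f)(Z_t)\,dt .
\]
Take $f=\eta_k$ and let $k\to\infty$. As $|\cA\eta_k|\le e_k$, \eqref{eq:cutoff} gives $1=\E_z[1-e^{-\gamma T_\infty}]$. Hence $T_\infty=\infty$ almost surely, and \eqref{eq:dynkin} follows from Fubini's theorem.
\end{proof}

\section{The Feller property and cores for PDMPs}
\label{sec:main}

We call $P_t$ \emph{Feller} if it restricts to a strongly continuous semigroup on $C_0(\Rd)$. A subspace of the domain of its generator $\cL$ is a \emph{core} if $\cL$ is the closure of its restriction to that subspace.

We use the Hille--Yosida theorem in the following form \cite[Chapter 1, Theorem 2.12 and Proposition 2.1]{EK}. Let $A$ be a densely defined operator on a Banach space. Suppose that $\|\gamma f-Af\|\ge\gamma\|f\|$ for all $\gamma>0$ and $f\in\dom(A)$, and that $I-A$ has dense range. Then $A$ is closable, its closure $\bar A$ generates a strongly continuous contraction semigroup $S_t$, and $(\gamma-\bar A)^{-1}h=\int_0^\infty e^{-\gamma t}S_th\,dt$ for all $h$ and all $\gamma>0$.

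\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:flow} and~\ref{ass:jumps}, $P_t$ is Feller, its generator $\cL$ agrees with $\cA$ on $C_c^\infty(\Rd)$, and $C_c^\infty(\Rd)$ is a core of $\cL$. In particular, this holds under the hypotheses of \cite{H}.
\end{theorem}

\begin{proof}
Consider $\cA$ as an operator on $C_0(\Rd)$ with domain $C_c^\infty(\Rd)$. By \eqref{eq:dynkin}, $\gamma\supn{f}\le\supn{\gamma f-\cA f}$, and by Corollary~\ref{cor:dense}, $I-\cA$ has dense range. So the closure $\bar\cA$ generates a strongly continuous contraction semigroup $S_t$ on $C_0(\Rd)$.

By uniform limits, \eqref{eq:dynkin} holds for all $f\in\dom(\bar\cA)$, with $\bar\cA$ in place of $\cA$. For $h\in C_0(\Rd)$ and $f=(\gamma-\bar\cA)^{-1}h$ it reads
\[
\int_0^\infty e^{-\gamma t}S_th(z)\,dt=\int_0^\infty e^{-\gamma t}P_th(z)\,dt\qquad(\gamma>0,\ z\in\Rd).
\]
Both $t\mapsto S_th(z)$ and $t\mapsto P_th(z)$ are bounded and right-continuous, so they coincide by uniqueness of Laplace transforms. Thus $P_t=S_t$ on $C_0(\Rd)$ and $\cL=\bar\cA$. The last assertion follows from Lemma~\ref{lem:maps}.
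\end{proof}

\begin{remark}
\label{rem:gap}
Let $d=1$, $g=0$, $R^\xi(z)=-z$ and $\lambda(z)=\min(|z|,1)$. All hypotheses of \cite{H} hold. Started at $z$, the process changes sign at rate $\lambda(z)$, so for odd $f\in C_c^\infty(\mathbb{R})$,
\[
P_tf(z)=e^{-2t\lambda(z)}f(z).
\]
If $t>0$ and $f(1)\ne0$, this function is not differentiable at $1$. Hence \cite[Lemma 5.1]{H}, which asserts that $P_tf\in C^1$, fails in this generality. Its proof differentiates in $z$ with the jump times held fixed, although their law depends on $z$ in general. Theorem~\ref{thm:main} shows that the main theorem of \cite{H} is nevertheless correct as stated.
\end{remark}

\section{MCMC algorithms covered by the theorem}
\label{sec:ex}

The samplers below target a density proportional to $e^{-U(q)}$ and run on pairs $(q,p)\in\Rdd$ of position and velocity. Finitely many jump mechanisms $(\lambda_i,Q_i)$ are combined by setting $\lambda=\sum_i\lambda_i$ and $\lambda Q=\sum_i\lambda_iQ_i$. Both parts of Assumption~\ref{ass:jumps} are preserved by such sums, so each mechanism can be checked on its own.

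\subsection{Randomized Hamiltonian Monte Carlo}

Here $g(q,p)=(p,-\nabla U(q))$. At a constant rate the velocity is refreshed by the map $R^\xi(q,p)=(q,\alpha p+\sqrt{1-\alpha^2}\,\xi)$, where $\xi$ is standard Gaussian.

\begin{corollary}
If $U\in C^2$, $\nabla U$ is Lipschitz and $0<\alpha\le1$, this process is Feller with core $C_c^\infty(\Rdd)$.
\end{corollary}

\begin{proof}
Assumption~\ref{ass:flow} holds, and since $\alpha>0$ the refreshments fall under Lemma~\ref{lem:maps}(1).
\end{proof}

\subsection{Zig-Zag process and Bouncy Particle Sampler}

Both have $g(q,p)=(p,0)$. The Zig-Zag process changes the sign of $p_i$ at rate $(p_i\partial_iU(q))_+$. The Bouncy Particle Sampler reflects $p$ in the hyperplane $\nabla U(q)^\perp$ at rate $\lambda_b=\langle\nabla U(q),p\rangle_+$, and also refreshes $p$ as above with $0<\alpha\le1$. Where $\nabla U(q)=0$, the reflection is taken to be the identity.

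\begin{corollary}
If $U\in C^1$, both processes are Feller with core $C_c^\infty(\Rdd)$.
\end{corollary}

\begin{proof}
Sign changes and refreshments are covered by Lemma~\ref{lem:maps}. Reflections preserve the norm, so their kernel $Q_b$ satisfies $Q_b\eta_k=\eta_k$, and $\lambda_bQ_bf$ has compact support for $f\in C_c(\Rdd)$. This function is continuous where $\nabla U(q)\ne0$, because the reflection is. At the other points it is continuous because $\lambda_b$ vanishes there and $|\lambda_bQ_bf|\le\supn{f}\lambda_b$.
\end{proof}

\section{Applications}
\label{sec:app}

The two consequences drawn in \cite[Section 7]{H}, on invariant measures and martingale problems, carry over to Assumptions~\ref{ass:flow} and~\ref{ass:jumps}.

\begin{corollary}[Invariance]
A probability measure $\nu$ with $\int\cA f\,d\nu=0$ for all $f\in C_c^\infty(\Rd)$ is invariant for $P_t$.
\end{corollary}

\begin{proof}
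By Theorem~\ref{thm:main}, $\int\cL f\,d\nu=0$ for all $f\in\dom(\cL)$. For such $f$ we get $\frac{d}{dt}\int P_tf\,d\nu=\int\cL P_tf\,d\nu=0$, and $\dom(\cL)$ is dense in $C_0(\Rd)$.
\end{proof}

\begin{corollary}[Martingale problem]
Every solution of the martingale problem for $\cA$ on $C_c^\infty(\Rd)$ is a Markov process with semigroup $P_t$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and uniform approximation, such a process also solves the martingale problem for $\cL$ on $\dom(\cL)$. A solution for the generator of a Feller semigroup is a Markov process with that semigroup \cite[Chapter 4, Theorem 4.1]{EK}.
\end{proof}

\end{document}
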